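# The Optimal $L_p$ Loss of a Poisson Neuron to Second Order: Boundary Layers and Gaps in the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least $L_p$ error with which a Poisson neuron can encode a scalar stimulus in time $T$, over all tuning curves and all decoders. For sigmoidal curves and maximum likelihood decoding, Wang, Stocker and Lee obtained the leading term, a constant times $L^{-p}$, where $L\propto\sqrt T$ is the dynamic range. We determine the next terms when the minimum firing rate is positive. For smooth priors with regular tails, the optimum is their formula with $L$ replaced by $L+O(1)$. If both tail indices lie in $[-1,0]$, as for Gaussian, exponential and uniform priors, the shift converges to a sum of two constants, each depending only on $p$ and one index. For a prior that is smooth and positive on finitely many disjoint compact intervals, each gap costs a further $2\sqrt{2p\log L}$. The boundary constants are given by a variational problem, not in closed form. For a uniform prior and squared loss, explicit bounds show that the classical curve is not second-order optimal. We also solve the problem exactly when the minimum rate is zero and the maximum mean count is at most one.

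## 1 Introduction

A neuron has a limited range of firing rates, and efficient coding asks how this range should be shared among stimuli. For long encoding times the standard tool is Fisher information [3]. Wang, Stocker and Lee [1] used it to show that the best sigmoidal curve for the $L_p$ loss distributes the square root of Fisher information in proportion to the prior raised to the power $1/(p+1)$. Later work developed this power law further [2, 4].

That analysis fixes the tuning curve before letting $T$ grow, and it yields only the leading term. Fisher information can be misleading at finite times [5], and for very short times Bethge, Rotermund and Pawelzik found binary tuning to be best in a squared-error model [6]. In communication theory, high signal-to-noise converses for analog transmission have been studied in [7], and codes that are optimal up to a constant factor in [9]. Recent preprints use half-line variational problems to extract the boundary terms of the capacity of peak-limited Gaussian and Poisson channels [10, 11]. Capacity is a concave maximization over one input law. The reconstruction problem is instead a nonconvex minimization over an encoder and a decoder, and we know of no corresponding expansion for it.

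In this paper we obtain one, for a positive minimum rate and the smooth priors specified below. The tuning curve may be nonmonotone, discontinuous and dependent on $T$, and the decoder is unrestricted. The main step is a rigidity argument. A nearly optimal code must look like a translation or a reflection at suitable places. It can be cut there into an interior part and two independent boundary layers.

## 2 Model and Methods

### 2.1 Encoding and Decoding Model

Fix $p>0$. The stimulus $s$ has density $\pi$, and the spike count $N$ is Poisson with mean $Th(s)$. Let
$$R_T=\inf_{h,\hat s}\ \mathbf E|\hat s(N)-s|^p,$$
where $h$ ranges over all measurable maps into $[h_{\min},h_{\max}]$ and $\hat s$ over all decoders. Except in Theorem 3, we assume $0<h_{\min}<h_{\max}$.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put
$$L=2\sqrt T\big(\sqrt{h_{\max}}-\sqrt{h_{\min}}\big),\qquad A=\int\pi^{1/(p+1)},\qquad K=\mathbf E|Z|^p,\qquad \kappa=pK .$$
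In this notation the loss found in [1, Eq. (28)] is $KA^{p+1}L^{-p}$. We write $h_p$ for the associated curve [1, Eq. (26)].

### 2.2 Change of Variables

Let $Q$ be the quantile function of the density $\pi^{1/(p+1)}/A$, and write $s=q(u)=Q(u/L)$ for $0<u<L$. Set $x_0=2\sqrt{Th_{\min}}$ and
$$f(u)=2\sqrt{Th(s)}-x_0\in[0,L],\qquad Y=2\sqrt{N+\xi}-x_0,$$
with $\xi$ independent and uniform on $(0,1)$. The curve $h_p$ corresponds to $f(u)=u$.

Decoding from $Y$ gives the same optimum as decoding from $N$. Indeed, $Y$ determines $N$, and some fixed value of $\xi$ does as well as a random one. Writing $\hat s=q(g(Y))$, we have exactly
$$\mathbf E|\hat s-s|^p=\Big(\frac AL\Big)^{p+1}\int_0^L\mathbf E_u\,\rho(u,g(Y))^p\,du,\qquad \rho(u,v)=\frac{|q(v)-q(u)|}{q'(u)}.\tag{1}$$
The *Gaussian model* is the same problem with $Y=f(u)+Z$.

### 2.3 Regular Priors and Half-Line Codes

Call $\pi$ *regular* if it is positive and $C^2$ on an open interval, vanishes elsewhere, has $A<\infty$, and satisfies two conditions:

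- $t^2(1-t)^2(\log Q')''(t)$ is bounded.
- For some *tail indices* $\gamma_\pm\ge-1$,
$$\lim_{t\to0}t(\log Q')'(t)=-(1+\gamma_-),\qquad \lim_{t\to1}(1-t)(\log Q')'(t)=1+\gamma_+ .$$

These indices are the extreme value indices of $\pi^{1/(p+1)}/A$. An endpoint up to which $\pi$ is smooth and positive has index $-1$. Gaussian and exponential tails have index $0$. A Student prior with more than $p$ degrees of freedom has positive indices.

For $u,v>0$ let $\rho_\gamma(u,v)=\big|\int_u^v(t/u)^{-1-\gamma}dt\big|$. A *half-line code* consists of measurable maps $f:(0,\infty)\to[0,\infty)$ and $g:\mathbb R\to(0,\infty)$, and a shift $b\in\mathbb R$, such that:

- $f(u)=u-b$ and $g(y)=y+b$ for all large $u$ and $y$;
- $f$ is bounded on bounded sets;
- $\log g$ is bounded on each interval $(-\infty,y]$.

Define
$$J_\gamma=\int_0^\infty\Big(\mathbf E\,\rho_\gamma\big(u,g(f(u)+Z)\big)^p-K\Big)du-\kappa b,\qquad \beta_p(\gamma)=-\frac1\kappa\inf J_\gamma ,\tag{2}$$
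with the infimum over half-line codes. The integrand is bounded, and it is $O(u^{-2})$ at infinity by (7) below.

## 3 A Pointwise Bound on the Loss Function

Put $H(r)=\int_r^\infty pz^{p-1}\phi(z)dz$ and $\psi(r)=\phi(r)r^p+H(r)$. For all $r,\rho\ge0$,
$$\Delta_0(r,\rho):=\phi(r)\rho^p+H(\rho)-\psi(r)=\int_r^\rho pz^{p-1}\big(\phi(r)-\phi(z)\big)dz\ \ge0,\tag{3}$$
with equality only when $\rho=r$. Moreover,
$$\int_{\mathbb R}H(|z|)dz=\kappa,\qquad \int_{\mathbb R}\psi(|z|)dz=K+\kappa .$$

We apply (3) with $r=|y-f(u)|$ and $\rho=\rho(u,g(y))$. Apart from edge effects, the $\psi$ term integrates to $(K+\kappa)L$ and the $H$ term to at most $\kappa L$, whatever the code. This is an integrated form of the list-decoding converse for joint source-channel coding [8]. What we add is the use of the remainder $\Delta_0$ to control the shape of the code.

## 4 Asymptotic Behavior of the Optimal Loss

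All limits are as $T\to\infty$. Proofs are in Appendix A.

**Theorem 1.** *Let $h_{\min}>0$ and let $\pi$ be regular.*

(a) *$R_T=KA^{p+1}(L+O(1))^{-p}$, and $h_p$ with a suitable decoder has a loss of this form.*

(b) *If $\gamma_\pm\le0$, then $\beta_p(\gamma_\pm)$ are finite and*
$$R_T=KA^{p+1}\Big(L+\beta_p(\gamma_-)+\beta_p(\gamma_+)+o(1)\Big)^{-p}.$$

The shift in (b) depends neither on the interior shape of the prior nor on the rate bounds. A Gaussian prior has shift $2\beta_p(0)$, and an exponential prior has shift $\beta_p(-1)+\beta_p(0)$.

If the support is disconnected, a larger correction appears, and it is explicit.

**Theorem 2.** *Let $h_{\min}>0$. Suppose $\pi$ is supported on $m$ disjoint compact intervals and is positive and $C^2$ on each. Then*
$$R_T=KA^{p+1}\Big(L-2(m-1)\sqrt{2p\log L}+2m\,\beta_p(-1)+o(1)\Big)^{-p}.$$

The matching curves jump at each gap. Guard spaces against large errors are a familiar device [9]. Theorem 2 identifies their optimal width to within $o(1)$, and shows that no other code does better.

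## 5 Optimal Tuning Curves: Plateaus and Steps

The second-order term separates $h_p$ from the true optimum.

**Proposition 1.** *Let $h_{\min}>0$, let $p=2$, and let $\pi$ be uniform on $[0,1]$. Then $1.19\le\beta_2(-1)\le2.07$. For large $T$, the curve $h_2$ has loss at least $(L+1.2)^{-2}$ with every decoder. A monotone curve with a plateau at each end has loss at most $(L+2.38)^{-2}$.*

The discussion in [1] asks about short encoding times under an arbitrary prior. In one range there is an exact answer. It complements [6], which treats squared loss through numerics and a restricted family of curves.

**Theorem 3.** *Let $h_{\min}=0$ and $\mu=Th_{\max}\le1$. For every $p>0$ and every prior with finite $p$-th moment,*
$$R_T=\inf_{a_0,a_1}\Big\{e^{-\mu}\mathbf E|s-a_0|^p+(1-e^{-\mu})\,\mathbf E\min_{i=0,1}|s-a_i|^p\Big\},$$
*and step tuning curves suffice. For each $\mu>1$, the formula fails for some prior and some $p$.*

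## 6 Discussion

For the priors of Theorem 1(b), every improvement on $h_p$ of relative order $T^{-1/2}$ can be obtained by modifying two boundary layers and slightly stretching the interior.

Three limitations remain. First, we have no closed form for $\beta_p$. Second, for positive tail indices we prove only the $O(1)$ bound, because property (G4) below can fail. Third, the long-time expansions exclude $h_{\min}=0$, where the noise in one boundary layer stays non-Gaussian.

## A Proofs of the Theorems

Throughout, $L$ is large and $c,C$ denote positive constants independent of $L$. We write $\Lambda=\log L$.

### A.1 Preliminary Bounds

Let $\pi$ be regular, $\tau(u)=\min(u,L-u)$ and $\ell=\log q'$. Then $|\ell'|\le C/\tau$ and $|\ell''|\le C/\tau^2$. Call $(u,v)$ *near* if $|u-v|\le\tau(u)/2$, and *far* otherwise. Integrating the bounds on $\ell$ gives two facts.

**(G1)** For near pairs, with $z=v-u$, we have $\rho\asymp|z|$ and
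$$\rho(u,v)=|z|\big(1+\ell'(u)z/2+O(z^2/\tau(u)^2)\big).$$
By monotonicity, $\rho(u,v)\ge c\min(|u-v|,\tau(u))$ for all pairs.

**(G2)** For all $u,u',v$,
$$\frac{q'(v)}{q'(u)}\le\Big(1+\frac{|u-v|}{\min(\tau(u),\tau(v))}\Big)^C,\qquad \rho(u',v)\le\rho(u',u)+\frac{q'(u)}{q'(u')}\rho(u,v).$$

The tail limits give the next fact, and its mirror image at the right end.

**(G3)** $\rho/\rho_{\gamma_-}\to1$ uniformly for $u\ne v$ in compact subsets of $(0,\infty)$. Since $\ell'(t)\le1/(2pt)$ on $(0,1]$, we also have $\rho(u,v)^p\le Cu^{-1/2}(1+\rho(1,v)^p)$ for $u\le1$.

**(G4)** Suppose $\gamma_\pm\le0$. For all $\delta,B>0$ there is $B'$ such that $\tau(u)\ge\delta$ and $\rho(u,v)\le B$ imply $|u-v|\le B'$.

For large $\tau(u)$, (G4) follows from (G1). For bounded $\tau(u)$, it follows from (G3), monotonicity, and $\int^\infty t^{-1-\gamma}dt=\infty$.

Define $\tilde H(u,v)=H(\rho(u,v))$ for near pairs, and $\tilde H=0$ for far pairs. Let $\theta(u)=1-C_0/\tau(u)^2$ when $\tau(u)\ge\tau_0$, and $\theta(u)=0$ otherwise. The constant $C_0$ is chosen in Lemma 1. The constant $\tau_0$ is then taken large, in particular so that $\tau_0^2\ge2C_0$.

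**Lemma 1.** *For a suitable $C_0$, $\int\theta(u)\tilde H(u,v)\,du\le\kappa$ for every $v$.*

*Proof.* For near pairs, $\tfrac23\tau(v)\le\tau(u)\le2\tau(v)$. Thus (G1) also holds with $\ell'(v)$ and $\tau(v)$ in the expansion.

Consider the near pairs with $\rho\le\varepsilon$. They have $|z|\le C\varepsilon$. If $\varepsilon\le c\tau(v)$, solving the expansion gives
$$\pm z\le\varepsilon\mp\ell'(v)\varepsilon^2/2+C\varepsilon^3/\tau(v)^2 .$$
So, for every $\varepsilon$, the corresponding $u$ have measure at most $2\varepsilon+C\varepsilon^3/\tau(v)^2$.

Integrating against $p\varepsilon^{p-1}\phi(\varepsilon)$ gives $\int\tilde H\,du\le\kappa+C/\tau(v)^2$. Wherever $\theta\tilde H\ne0$ we have $\theta(u)\le1-C_0/(4\tau(v)^2)$. Take $C_0\ge4C/\kappa$. ∎

Let $\Omega=\{u:\tau(u)\ge1/L\}$. Clipping $g$ to $\Omega$ cannot increase $\rho(u,g)$ for $u\in\Omega$. From now on decoders are clipped, so $\rho\le L^C$ for $u\in\Omega$. Put
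$$D(u)=\mathbf E\rho(u,g(f(u)+Z))^p,\qquad\mathcal E=\int_\Omega D\,du,$$
and let $\mathcal E_P$ be the same integral with Poisson noise. In double integrals we abbreviate $r=|y-f(u)|$, $\rho=\rho(u,g(y))$ and $\tilde H=\tilde H(u,g(y))$.

Let $X$ be a union of $n$ disjoint closed intervals, each of length at least one, that contains $f(u)$ whenever $\tau(u)\ge\tau_0$. For such $u$ define
$$\Delta(u,y)=\begin{cases}\phi(r)\rho^p+\tilde H-\psi(r)\mathbf 1\{r\le c_0\tau(u)\},&y\in X,\\ \phi(r)\rho^p+\psi(r),&y\notin X,\end{cases}$$
and the *defect* $\omega(u)=\int\Delta(u,y)\,dy$. For $\tau(u)<\tau_0$ put $\omega=D$.

We have $\psi(r)\le C\phi(r)(1+r)^p$, and far pairs have $\rho\ge c\tau(u)$. Choosing $c_0$ small and $\tau_0$ large therefore gives, for $y\in X$,
$$\begin{aligned}&\Delta\ge\Delta_0(r,\rho)&&\text{for near pairs},\\ &\Delta\ge\tfrac12\phi(r)\rho^p\ \text{ and }\ \rho\ge r&&\text{for far pairs with }r\le c_0\tau(u).\end{aligned}\tag{4}$$
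In all cases $\Delta\ge0$ and $D\le\omega+K+\kappa$.

**Lemma 2.** *Every code satisfies $\mathcal E\ge(K+\kappa)L-\kappa|X|+\frac14\int_\Omega\omega-Cn$.*

*Proof.* For $\tau(u)\ge\tau_0$ let $e(u)=\int_{y\notin X}\psi(r)dy$. By definition,
$$\omega\le D+\int_X\tilde H\,dy-(K+\kappa)+2e+C/\tau^2 .$$
Multiply by $\theta\in[\frac12,1]$, integrate in $u$, and use Lemma 1. After adding the region $\tau<\tau_0$, we obtain
$$\tfrac12\int_\Omega\omega\le\mathcal E+\kappa|X|-(K+\kappa)L+2\int e+C .\tag{5}$$

Partition $X$ into intervals $I$ with lengths in $[1,2]$. Let $m_I$ be the measure of $\{u:\tau(u)\ge\tau_0,\ f(u)\in I\}$. For such $u$ and $y\in I$,
$$\Delta\ge\phi(2)\rho^p-\psi(0)\ge8(K+\kappa)$$
unless $\rho\le C_1$, where $C_1$ depends only on $p$. For large $\tau_0$, (G1) confines the exceptional $u$ to a bounded distance from $g(y)$. Hence
$$m_I\le C+\frac1{8(K+\kappa)}\int_{f(u)\in I}\omega .$$
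Let $e_I$ be the supremum of $e(u)$ over $f(u)\in I$. Then $e_I\le K+\kappa$ and $\sum_Ie_I\le Cn$. It follows that $\int e\le Cn+\frac18\int_\Omega\omega$. Insert this in (5). ∎

Unless stated otherwise, $X=[0,L]$.

**Lemma 3.** *Uniformly over codes with $\min(\mathcal E,\mathcal E_P)\le KL+\Lambda$, we have $\mathcal E_P-\mathcal E=o(1)$.*

*Proof.* Put $x=x_0+f(u)$ and $z=y-f(u)$. Since $h_{\min}>0$, we have $x\asymp L$. On $|z|\le\Lambda$, Stirling's formula gives the density of $Y$ as $\phi(z)(1+\eta)$, where
$$\eta=\frac{2\xi(y)z-z^3/6}{x}+O(\Lambda^6/L^2)\tag{6}$$
and $\xi(y)$ is the fractional part of $(y+x_0)^2/4$. In both models, the event $|z|>\Lambda$ has probability at most $e^{-c\Lambda^2}$. Since $\rho\le L^C$,
$$\mathcal E_P-\mathcal E=\int_\Omega\int_{|z|\le\Lambda}\phi\,\eta\,\rho^p\,dy\,du+o(1).$$
As $|\eta|\le C\Lambda^3/L$, this first gives $\mathcal E\le KL+C\Lambda^3$. Lemma 2 then gives $\int\omega\le C\Lambda^3$.

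Write $\rho^p=r^p+(\rho^p-r^p)$. In the first part, the odd terms of (6) integrate to zero. The function $\xi(y)-\frac12$ has a primitive of size $O(1/L)$, and $z|z|^p\phi(z)$ has bounded variation. So the first part is $O(\Lambda^6/L^2)$ for each $u$, and $o(1)$ in total.

It now suffices to show that
$$\int_\Omega\int_{r\le\Lambda}\phi(r)|\rho^p-r^p|\,dy\,du=O(L^{1-c}).$$
Points with $\tau(u)\le\Lambda/c_0$ contribute $O(\Lambda^3)$, since $D\le\omega+K+\kappa$. For the other points, we claim that for $0<\varepsilon<1$,
$$\phi(r)|\rho^p-r^p|\le\varepsilon\phi(r)+(\Lambda/\varepsilon)^C\Delta .$$
This is immediate for $y\notin X$, and for far pairs by (4). For near pairs, note that $|t^p-r^p|\ge\varepsilon$ and $r\le\Lambda$ imply
$$|\phi(t)-\phi(r)|\ge(\varepsilon/\Lambda)^C\phi(r),$$
and use the integral in (3). Taking $\varepsilon=L^{-1/(C+1)}$ finishes the proof. ∎

### A.2 Construction of Codes

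**Lemma 4.** *Given half-line codes for $\gamma_\pm$ with values $J_\pm$, there are codes with $\mathcal E=KL+J_-+J_++o(1)$. In both noise models, the points outside $\Omega$ contribute $o(1)$ to the integral in (1).*

*Proof.* Set $f(u)=f_-(u)$ for $u\le L/3$ and $f(u)=L-f_+(L-u)$ for $u\ge2L/3$. Interpolate linearly in between, with slope $\alpha=1+3(b_-+b_+)/L$. Let $g$ invert $f$ on the middle part. Below and above that part, let $g$ equal $g_-(y)$ and $L-g_+(L-y)$.

By (G1) and the symmetry of $Z$,
$$\mathbf E\big[\rho(u,u+Z)^p;\ |Z|\le\tau(u)/4\big]=K+O(\tau(u)^{-2}).\tag{7}$$
The same holds for $\rho_\gamma$, with $\tau(u)=u$. By (G2), larger values of $|Z|$ contribute $O(\tau^{-2})$ to $D$.

Within distance $\Lambda$ of the two junctions, $D=K+O(1/L)$. Elsewhere on the middle third, $D=K\alpha^{-p}+O(L^{-2})$. So the middle third contributes $KL/3-\kappa(b_-+b_+)+o(1)$.

On the rest of the outer thirds, $D-K$ converges pointwise to the integrands in (2), by (G2) and (G3). It is dominated by $C\tau^{-1/2}$ for $\tau\le1$ and by $C\tau^{-2}$ for $\tau\ge1$. Dominated convergence gives the expansion.

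The bound $C\tau^{-1/2}$ also holds with Poisson noise, by (G2), (G3), (6) and the tail bound following (6). This proves the last assertion. ∎

### A.3 Proof of Theorem 1

For part (a), apply Lemma 4 with $f_\pm(u)=u$ and $g_\pm(y)=\max(y,1)$. The resulting tuning curve is $h_p$. Lemma 2 gives $\mathcal E\ge KL-C$ for every code. Lemma 3 and (1) transfer both bounds to $R_T$.

Lemmas 2 and 4 also show that the infima $J^*_\pm=\inf J_{\gamma_\pm}$ are finite. For part (b), it remains to show that codes with $\mathcal E\le KL+C$ satisfy
$$\liminf(\mathcal E-KL)\ge J_-^*+J_+^*.\tag{8}$$
Indeed, (8) and Lemmas 3 and 4 give $R_T=(A/L)^{p+1}(KL+J_-^*+J_+^*+o(1))$, which is the claimed formula. We work along a sequence that realizes the lower limit, and pass to subsequences freely.

**Step 1: coarse regularity.** Changing $f(u)$ only where this lowers $D(u)$, we may assume that $D(u)$ is within one of its infimum over all inputs in $[0,L]$. This can be done measurably, since rational inputs suffice. By Lemma 2, $\int_\Omega\omega\le C$.

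Fix $0<\delta<1$ and let $U=\{\tau\ge\delta\}$. Constants may now depend on $\delta$.

(i) *$D\le C$ on $U$.* Within distance one of any $u\in U$ there is $u'\in U$ with $D(u')\le C$, because $D\le\omega+K+\kappa$. Compare with the input $f(u')$ and use (G2). The resulting bounds on $D(1)$ and $D(L-1)$ do not depend on $\delta$.

(ii) *If $u,u'\in U$ and $|f(u)-f(u')|\le R$, then $|u-u'|\le B(R)$.* By (i), some $y$ within one of $f(u)$ makes both $\rho(u,g(y))$ and $\rho(u',g(y))$ bounded in terms of $R$. Apply (G4).

(iii) *For some constant $R_0$, every subinterval of $[0,L]$ of length $R_0$ meets $f(U)$.* If $(x,x+R)$ misses $f(U)$, apply Lemma 2 with $X=[-1,x]\cup[x+R,L+1]$. This bounds $R$.

Chaining (ii) and (iii) gives
$$|u-u'|\le C\big(1+|f(u)-f(u')|\big)\qquad(u,u'\in U).\tag{9}$$

**Step 2: rigidity.** Let $M\to\infty$, with $M\le L/10$, so slowly that at both ends $\rho_\gamma^p/\rho^p=1+o(1/M)$ on $[\delta,4M]^2$. Divide $[M,2M]$ into $\lfloor\sqrt M\rfloor$ equal blocks, and pick one of least defect. Its middle third contains a point $u_0$ such that
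$$\omega(u_0)\to0,\qquad\int_{-W}^W\omega(u_0+z)dz\to0\quad\text{for each fixed }W .$$
Choose $u_1\in[L-2M,L-M]$ in the same way, and put $y_i=f(u_i)$.

Consider sequences $u,u'$ with $\tau(u)\to\infty$, $|u-u'|\le B$ and $\omega(u)\to0$. We make two claims.

*First, $|f(u)-f(u')|\le B_1(B)$ for large $L$.* By (i), $\rho(u',g(y))$ is bounded on a set of $y\in[0,L]$ of measure $\frac12$ within distance one of $f(u')$. For these $y$, (G1) shows that $(u,g(y))$ is near and $\rho(u,g(y))\le C'$. If $|f(u)-f(u')|>C'+2$, then (3) and (4) give $\Delta(u,y)\ge c$ on this set. That contradicts $\omega(u)\to0$.

*Second, if also $\omega(u')\to0$, then $|f(u)-f(u')|-|u-u'|\to0$.* Since $e(u)\le\omega(u)$, the distance from $f(u)$ to the ends of $[0,L]$ tends to infinity. Given $\varepsilon>0$, choose $y$ within $\varepsilon$ of $f(u)$ such that $\Delta(u,y)+\Delta(u',y)\to0$. By the first claim, $|y-f(u')|$ is bounded. By (4), both pairs are eventually near. Then (3) and (G1) give
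$$|g(y)-u|=|y-f(u)|+o(1),\qquad|g(y)-u'|=|y-f(u')|+o(1).$$
So the difference in the claim is at most $2\varepsilon+o(1)$ in absolute value.

Along a subsequence, $\omega(u_i+z)\to0$ for almost every $z$. Apply the second claim to pairs of these points and to $u_i$. Along a further subsequence there are signs $\sigma_i$ with
$$f(u_i+z)-y_i\to\sigma_iz\quad\text{for almost every }z.\tag{10}$$

**Step 3: separation.** Let $B=B(2R_0)$ and $B_1=B_1(B)$. By the first claim, points $u\in U$ with $f(u)>y_i+B_1$ lie outside $[u_i-B,u_i+B]$. By (iii) and (ii), any two such points are joined by a chain of such points with steps at most $B$. They therefore all lie on one side of $u_i$, and (10) identifies the side.

The same holds for points with $f(u)<y_i-B_1$. Together with (9), this gives
$$\sigma_i\operatorname{sign}(u-u_i)\,(f(u)-y_i)\ge c|u-u_i|-C\qquad(u\in U).\tag{11}$$
Evaluating (11) at the other cut point shows that $\sigma_0=\sigma_1$. After reflecting $y\mapsto L-y$ if necessary, both signs are $+1$ and $y_0<y_1$.

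Split $\mathcal E=\mathcal E_0+\mathcal E_{\rm mid}+\mathcal E_1$ according to $y\le y_0$, $y_0<y<y_1$ and $y\ge y_1$.

**Step 4: the interior.** Since $\theta\Delta\ge0$, Lemma 1 gives
$$\mathcal E_{\rm mid}\ge\int_{\tau\ge M/2}\int_{y_0}^{y_1}\psi(r)\,dy\,du-\kappa(y_1-y_0)-O(1/M).$$
The error term pays for removing $\theta$ and the indicator in $\Delta$.

Let $\Theta(x)=\int_x^\infty\psi(|z|)dz$, so that $\Theta(x)+\Theta(-x)=K+\kappa$. The inner integral equals
$$K+\kappa-\Theta(f(u)-y_0)-\Theta(y_1-f(u)).$$
By (10), with domination from (11),
$$\int_{\tau\ge M/2}\Big(\Theta(f(u)-y_0)-(K+\kappa)\mathbf 1_{u<u_0}\Big)du\to\int_{\mathbb R}\Big(\Theta(z)-(K+\kappa)\mathbf 1_{z<0}\Big)dz=0 .$$
The same holds at $u_1$. Hence
$$\mathcal E_{\rm mid}\ge(K+\kappa)(u_1-u_0)-\kappa(y_1-y_0)-o(1).\tag{12}$$

**Step 5: the boundary layers.** Fix $W$, and put $b=u_0-y_0$ and $\gamma=\gamma_-$. Define a half-line code by
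$$\hat f(u)=\begin{cases}f(1),&u<\delta,\\ f(u),&\delta\le u\le u_0+W,\\ u-b,&u>u_0+W,\end{cases}\qquad \hat g(y)=\begin{cases}g(y)\text{ clipped to }[\delta,4M],&y\le y_0,\\ y+b,&y>y_0.\end{cases}$$
Write its conditional $\rho_\gamma$-loss as $D^-+D^+$, according to $y\le y_0$ and $y>y_0$. Below, $\varepsilon_W$ denotes quantities independent of $L$ that vanish as $W\to\infty$. We use $0\le1+\gamma\le1$, and bound five contributions.

1. On $[\delta,u_0+W]$, clipping does not increase the loss. By (i) and the choice of $M$, the integral of $D^-$ there is at most $\mathcal E_0+o(1)$.

2. For $u=u_0+z$ with $z>W$, and $y\le y_0$, we have
$$\phi(y-y_0-z)\le e^{-z^2/2}\phi(y-y_0),\qquad\rho_\gamma(u,v)\le(1+z)\big(z+\rho_\gamma(u_0,v)\big).$$
Since $D^-(u_0)\le C$, the integral of $D^-$ over this range is at most $\varepsilon_W$.

3. For $\delta\le u=u_0+z\le u_0+W$ and $v\ge u_0$, we have $\rho_\gamma(u,v)\le2|u-v|$. By (10), for almost every $z$,
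$$D^+(u_0+z)\to k(z)=\int_0^\infty\phi(t-z)|t-z|^pdt .$$
Domination comes from (11) for $z<0$, and from the first claim of Step 2 for $0\le z\le W$. Since $k(z)+k(-z)=K$, the integral of $D^+$ over this range is at most $KW+\varepsilon_W+o(1)$.

4. For $u>u_0+W$, (7) and the Gaussian tail bound give $D^+\le K+Cu^{-2}$. So the integral of $D^+-K$ over this range is at most $o(1)$.

5. For $u<\delta$, we have $\rho_\gamma(u,v)\le1+\rho_\gamma(1,v)$. Also $D^-(1)\le D(1)+o(1)$, and $D^+(1)\to0$ by (11). This range contributes at most $C_*\delta$, with $C_*$ independent of $\delta$.

Substituting these bounds in (2) yields
$$\mathcal E_0\ge J_-^*+Ku_0+\kappa(u_0-y_0)-C_*\delta-\varepsilon_W-o(1).$$
The mirror argument gives
$$\mathcal E_1\ge J_+^*+K(L-u_1)+\kappa(y_1-u_1)-C_*\delta-\varepsilon_W-o(1).$$
When these are added to (12), the terms in $\kappa$ cancel. Letting $L\to\infty$, then $W\to\infty$, then $\delta\to0$ proves (8). ∎

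### A.4 Proof of Theorem 2

The components of the support correspond to $m$ consecutive intervals of $u$. Let $\tau(u)$ be the distance to the nearest endpoint of these intervals.

Estimates may be restricted to the convex hull of the support. An estimate that falls in a gap is declared far from every $u$, and its $\rho$ is still $|\hat s-q(u)|/q'(u)$. Since $q'\asymp1/L$, we have $\rho\le CL$, so we can take $\Omega=(0,L)$ without clipping. Property (G1) still holds. Lemmas 1–3 used only (G1) and a polynomial bound on $\rho$, so they apply, and it suffices to treat the Gaussian model.

Write $\beta=\beta_p(-1)$ and $G=2\sqrt{2p\Lambda}$. Let $A_j$ be the part of $A$ coming from component $j$. Lemma 4 and (8) show that this component, coded alone in an input interval of length $L_j\to\infty$, has least contribution
$$KA_j^{p+1}(L_j+2\beta+o(1))^{-p}\tag{13}$$
to the loss.

*Upper bound.* Fix $\varepsilon>0$. Divide $[0,L]$ into $m$ blocks separated by gaps of length $G+\varepsilon$, with block lengths satisfying $L_j+2\beta\propto A_j$. In each block use Lemma 4, with fixed half-line codes whose values are within $\varepsilon$ of the infimum. The decoder selects the nearest block and applies that block's decoder.

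Each unit input interval carries prior mass $O(1/L)$. A wrong block is therefore selected with probability
$$O\big(L^{-1}e^{-(G+\varepsilon)^2/8}\big)=o(L^{-p-1}).$$
Summing over the blocks and letting $\varepsilon\to0$ gives the upper bound.

*Lower bound.* We may assume $\mathcal E\le KL+\kappa(m-1)G+C$. Improve the encoder as in Step 1. Lemma 2 gives $\int\omega\le C\sqrt\Lambda$. The argument for (i), applied within each component, then gives $D(u)\le C\sqrt\Lambda$ for every $u$.

An estimate closest to a wrong component has $\rho\ge cL$. For every $u$, this event therefore has probability at most $\epsilon_L=C\sqrt\Lambda\,L^{-p}$. If $u$ and $u'$ lie in different components, the decoder tests between the means $f(u)$ and $f(u')$ with both error probabilities at most $\epsilon_L$. By the Neyman–Pearson lemma,
$$|f(u)-f(u')|\ge2\Phi^{-1}(1-\epsilon_L)=G-o(1).$$

Thus the values of $f$ form $n\ge m$ maximal runs, each belonging to one component, separated by at least $G-o(1)$. Let $X$ consist of the closed convex hulls of the runs, enlarged by $\frac12$ on each side. Lemma 2 gives
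$$\mathcal E\ge KL+\kappa(n-1)G-Cn .$$
Since $G\to\infty$, this forces $n=m$.

Each component is therefore coded inside a single interval, of length $L_j$ say, and $\sum_jL_j\le L-(m-1)G+o(1)$. The total loss is $O(L^{-p})$, and the least loss decreases with the available range, so (13) forces $L_j\ge cL$. Now sum (13) and use Hölder's inequality in the form
$$\sum_jA_j^{p+1}x_j^{-p}\ge A^{p+1}\Big(\sum_jx_j\Big)^{-p}.$$
This gives the lower bound. ∎

### A.5 Proof of Proposition 1

Here $K=A=1$, $\kappa=2$ and $\rho(u,v)=|u-v|$. For the half-line code $f(u)=(u-b)_+$, $g(y)=b+y_+$, direct integration gives
$$J=\tfrac13b^3+\phi(0)b^2-\tfrac52b-\tfrac43\phi(0).$$
At $b=1.2$ this is below $-2.381$, so $\beta_2(-1)\ge1.19$. Lemmas 3 and 4 give the monotone curve with the stated loss.

McKellips' bound [12, 13] states that the capacity of the unit-variance Gaussian channel with inputs in $[0,L]$ is at most $\log(1+L/\sqrt{2\pi e})$. Shannon's lower bound then shows that the Gaussian model has loss at least $(L+\sqrt{2\pi e})^{-2}$. Comparing with (13) gives $2\beta_2(-1)\le\sqrt{2\pi e}<4.14$.

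Finally, take $f(u)=u$, and put $L'=|\Omega|$ and $w(y)=\Phi(y)-\Phi(y-L')$. Brown's identity [14] says that the least mean squared error in unit Gaussian noise is one minus the Fisher information of the output density. Hence every decoder has
$$\mathcal E\ge L'-\int\frac{w'^2}{w}\ge L-2\int\frac{\phi^2}{\Phi}-o(1).$$
The second inequality uses the symmetry of $w$, together with $|w'|\le\phi$ and $w\ge(1-o(1))\Phi$ for $y\le L'/2$.

We have $\phi/\Phi\le2\phi$ for $y>0$, and $\phi/\Phi\le1+|y|$ for $y<0$. So
$$\int\frac{\phi^2}{\Phi}\le\frac1{2\sqrt\pi}+\frac12+\phi(0)<1.19,$$
where $\pi$ denotes the usual numerical constant. Lemma 3 and (1) complete the proof. ∎

### A.6 Proof of Theorem 3

Let $P_\lambda$ be the Poisson law of mean $\lambda$, and put $d_k=|\hat s(k)-s|^p$. For $\lambda\le\mu\le1\le k$ we have $P_\lambda(k)\le P_\mu(k)$. Whatever rate is assigned to $s$, its conditional loss is therefore at least
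$$d_0-\sum_{k\ge1}P_\mu(k)(d_0-d_k)_+=\sum_{k\ge1}\frac{P_\mu(k)}{1-e^{-\mu}}\Big(e^{-\mu}d_0+(1-e^{-\mu})\min(d_0,d_k)\Big).$$
After averaging over $s$, the right side is a convex combination of values of the expression in the theorem. This proves the lower bound.

Conversely, fire at rate $h_{\max}$ when $s$ is closer to $a_1$ than to $a_0$, and stay silent otherwise. Decode $a_0$ if $N=0$ and $a_1$ if $N\ge1$. This step code attains the expression.

Now let $\mu>1$ and let $s$ be uniform on $\{-1,0,1\}$. With mean counts restricted to $\{0,\mu\}$, any decoder identifies $s$ with probability at most $(2-e^{-\mu})/3$. So the formula is at least $2^{-p}(1+e^{-\mu})/3$.

With mean counts $0,1,\mu$, maximum likelihood decoding has loss at most
$$2^p\big(1+e^{-\mu}-e^{-1}+\mu e^{-\mu}\big)/3 .$$
Since $\mu e^{-\mu}<e^{-1}$, this is strictly smaller for small $p$. ∎
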